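\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\given}{{\,|\,}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\hat}{\widehat}

\title{One symmetry, one Jensen inequality:\\
A short proof for fine-grained robust conformal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coverage theorem of Ai and Ren for
weighted robust conformal prediction, which allows a known covariate shift together
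with a conditional shift bounded in $f$-divergence. The proof uses the symmetry of a
weighted quantile and one application of Jensen's inequality. Each of the theorem's
two conclusions is then read off from a randomized version of the coverage event.
We need neither weighted exchangeability nor the convexity, monotonicity or
continuity of the worst-case coverage function. The argument extends in a few lines
to estimated weights and an estimated radius. For the debiased method, we correct the
statement of the guarantee and give a one-page proof with smaller constants.
\end{abstract}

\section{Introduction}
A prediction set that is calibrated on one population may undercover on another.
Conformal prediction~\citep{vovk2005} guarantees coverage for exchangeable data, and
two standard modifications extend its reach. \citet{tibshirani2019} reweight the
calibration scores to correct a known covariate shift. \citet{cauchois2023} raise the
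quantile level to withstand any shift in an $f$-divergence ball.

\citet{ai2024} combine the two. Their \emph{weighted robust conformal prediction}
(WRCP) reweights for the shift in $X$ and raises the level only for the shift in
$Y\given X$. The level is $\beta=g^{-1}(1-\alpha)$, where $g(b)$ is the smallest
probability that an event of probability $b$ can have after the shift. Their main
result (Theorem~1 there) states that WRCP covers with probability at least
$g(\beta)$, and at least $1-\alpha$ if $g(1)\ge1-\alpha$. This paper gives a direct
proof of that result.

\subsection{Decomposing the proof}
The original argument has two layers, and each rests on an earlier result.
\begin{enumerate}
\item[(1)] \emph{The covariate shift} is handled by Corollary~1 of
\citet{tibshirani2019}, which comes from the theory of weighted exchangeability.
\item[(2)] \emph{The conditional shift} is handled by the data processing inequality,
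applied conditionally on the calibration data and the test covariate. Removing the
conditioning takes a further Jensen inequality and the convexity of $g$. Inserting
the bound from (1) takes the monotonicity of $g$, and passing from $g(\beta)$ to
$1-\alpha$ takes its continuity. These three properties come from Lemma~A.1 of
\citet{cauchois2023}.
\end{enumerate}
The first layer is known to reduce to a one-line symmetry argument. Our observation
is that the second reduces to a single inequality. We do not condition, and we
state the inequality for $[0,1]$-valued functions instead of events. Scaling the
coverage indicator down moves its probability to exactly $\beta$, which yields the
bound $g(\beta)$. Raising the indicator slightly moves its probability strictly above
$\beta$, which yields the bound $1-\alpha$. Both steps use only the definitions of
$g$ and $g^{-1}$.

\subsection{Our contributions}
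\begin{enumerate}
\item[(1)] We prove the main theorem of \citet{ai2024} at full strength
(Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it quotes
nothing but Jensen's inequality.
\item[(2)] We deduce their guarantees for estimated weights and an estimated radius
(Theorem~\ref{thm:est}).
\item[(3)] We prove a guarantee for their debiased method, D-WRCP, from one Hoeffding
bound and one Gaussian integral (Theorem~\ref{thm:dr}). Their statement of this
result needs a correction, which we explain in Remark~\ref{rem:compare}.
\end{enumerate}

\subsection{Related literature}
\paragraph{Weighted conformal prediction.}
The usual proofs of weighted coverage condition on the unordered
sample~\citep{tibshirani2019,angelopoulos2024,barber2025}. Earlier,
\citet[Theorem~2]{harrison2012} proved the equivalent statement for importance
sampling $p$-values by changing measure and symmetrizing. Step~1 of our proof is his
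argument, written for quantiles. The total variation bound for estimated weights is
due to \citet{lei2021}.

\paragraph{Divergence inequalities.}
The function $g$ was introduced to conformal prediction by \citet{cauchois2023}.
Step~2 of our proof is the data processing inequality~\citep{ali1966} for
$[0,1]$-valued variables, a form that appears in \citet{garivier2019} and
\citet{gerchinovitz2020}. \citet{correia2024} apply data processing to the coverage
event in order to bound conditional entropy. What we add is Step~3, where two
choices of this variable replace the analysis of $g$. To our knowledge, the existing
proofs of the robust guarantee all pass through that analysis.

\paragraph{Debiased calibration.}
Doubly robust prediction sets under covariate shift were developed by
\citet{qiu2022} and \citet{yang2022}. The monotonized threshold of D-WRCP follows an
idea of \citet{gui2023}. From \citet{ai2024} we keep the reduction to a Chernoff
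bound at a deterministic threshold, after clearing the denominator of the estimator.
\citet{pournaderi2026} uses the same reduction for the plain weighted quantile. We
replace the chain of moment generating function estimates and the dyadic peeling
that follow this reduction in the original proof.

\section{Problem setup}
We condition throughout on the data used for fitting, so the real-valued score
function $s$ and all estimated inputs are fixed. The calibration points
$Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d.\ from $P$. The test point $Z_{n+1}$ is drawn
independently from $Q$, where $Q\ll P$. We write $S_i=s(Z_i)$ and fix
$\alpha\in(0,1)$ and $\rho\ge0$.

\subsection{The shift model}
Let $f$ be a closed convex function on $[0,\infty)$ that is finite on $(0,\infty)$
and has $f(1)=0$. Factor the likelihood ratio as
\[
\frac{dQ}{dP}(x,y)=w(x)\,\ell(x,y),\qquad w=\frac{dQ_X}{dP_X},
\]
with $\ell=1$ where $w=0$. For $Q_X$-almost every $x$, the function $\ell(x,\cdot)$
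is the density of $Q_{Y\given X=x}$ with respect to $P_{Y\given X=x}$. We assume
\begin{equation}\label{eq:shift}
\EE_P\big[w(X)f(\ell(X,Y))\big]
=\EE_{X\sim Q_X}\big[D_f(Q_{Y\given X}\,\|\,P_{Y\given X})\big]\le\rho .
\end{equation}
\citet{ai2024} bound the conditional divergence by $\rho$ at almost every $x$, which
implies~\eqref{eq:shift}.

\subsection{The prediction set}
For $b,z\in[0,1]$, put
\begin{gather*}
h(b,z)=b\,f\Big(\frac zb\Big)+(1-b)\,f\Big(\frac{1-z}{1-b}\Big),\\
g_\rho(b)=\inf\{z\in[0,1]:h(b,z)\le\rho\},\qquad
g_\rho^{-1}(\tau)=\sup\{b\in[0,1]:g_\rho(b)\le\tau\},
\end{gather*}
with the usual conventions $0f(0/0)=0$ and $0f(z/0)=z\lim_{t\to\infty}f(t)/t$ for
$z>0$. We abbreviate $g=g_\rho$ and $\beta=g^{-1}(1-\alpha)$. Since $h(b,b)=0$, we
have $0\le g(b)\le b$, and hence $\beta\ge1-\alpha>0$.

The WRCP set is $\hat C(x)=\{y:s(x,y)\le\hat t(x)\}$, where
\begin{equation}\label{eq:wrcp}
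\hat t(x)=\inf\Big\{t\in\RR:\ \sum_{i=1}^n w(X_i)\ind\{S_i\le t\}
\ge\beta\Big(\sum_{i=1}^n w(X_i)+w(x)\Big)\Big\}
\end{equation}
and $\inf\emptyset=\infty$. This is the $\beta$-quantile of the weighted calibration
scores, with the weight of the test point placed at $+\infty$.

\section{Coverage guarantees}
We begin with the main theorem, whose proof is given in Appendix~\ref{app:main}.

\begin{theorem}[Known covariate shift]\label{thm:main}
Under~\eqref{eq:shift},
\[
\PP\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge\max\{g(\beta),\,1-\alpha\}.
\]
\end{theorem}

\begin{remark}
This contains both conclusions of \citet[Theorem~1]{ai2024}, with ties and unbounded
weights allowed. Two hypotheses are relaxed along the way: the divergence is bounded
only on average, and $g(1)\ge1-\alpha$ is not assumed. The second relaxation is
minor, because $\beta=1$ when that condition fails.
\end{remark}

\subsection{Estimating the covariate shift and the radius}
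Let $\hat w\ge0$ be an estimate of $w$ with $0<\EE_P[\hat w(X)]<\infty$, and let
$v=\hat w/\EE_P[\hat w(X)]$. The threshold~\eqref{eq:wrcp} is the same for $\hat w$
as for $v$. We write $g'$ for the left derivative of $g$, which exists in
$[0,\infty]$ by Lemma~\ref{lem:g}, and we set $\infty\cdot0=0$.

\begin{theorem}[Estimated inputs]\label{thm:est}
Assume~\eqref{eq:shift}. Let $\hat C$ be built from the weight $\hat w$ and the level
$\hat\beta=g_{\hat\rho}^{-1}(1-\alpha)$, for some $\hat\rho\ge0$. Then
\[
\PP\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge
g(\hat\beta)-\tfrac12\,g'(\hat\beta)\,\EE_P\big|v(X)-w(X)\big|.
\]
If $\hat\rho\ge\rho$ and $g_{\hat\rho}(1)\ge1-\alpha$, then
$g(\hat\beta)\ge1-\alpha$.
\end{theorem}

Taking $\hat\rho=\rho$ gives Theorem~2 of \citet{ai2024}. Taking $\rho$ to be the
essential supremum of the conditional divergence gives their Theorem~4. The proof is
in Appendix~\ref{app:est}.

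\subsection{Doubly robust prediction sets}
D-WRCP uses two more inputs. The first is a sample $X_1',\dots,X_{n'}'$, i.i.d.\ from
$Q_X$ and independent of $Z_1,\dots,Z_{n+1}$. The second is an estimate
$\hat m(x;t)\in[0,1]$ of $m(x;t)=P(s(X,Y)\le t\given X=x)$ that is non-decreasing and
right-continuous in $t$. The prediction set is $\{y:s(x,y)\le\hat q\}$, where
\begin{gather*}
\hat p(t)=\frac{\sum_{i=1}^n v(X_i)\big(\ind\{S_i\le t\}-\hat m(X_i;t)\big)}
{\sum_{i=1}^n v(X_i)}+\frac1{n'}\sum_{j=1}^{n'}\hat m(X_j';t),\\
\hat q=\inf\{t\in\RR:\hat p(t')\ge\beta\text{ for all }t'\ge t\}.
\end{gather*}
If the denominator vanishes, $\hat q$ may be given any value.

Let $F$ be the distribution function of the score under $Q_X\times P_{Y\given X}$,
and let $q^*(u)=\inf\{t:F(t)\ge\beta-u\}$. Define the product error, and its value
just below a quantile, by
\[
e(t)=\|m(X;t)-\hat m(X;t)\|_{L_2(P)}\,\|v(X)-w(X)\|_{L_2(P)},\qquad
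\eps(u)=\liminf_{t\uparrow q^*(u)}e(t)\quad(0<u<\beta).
\]
The global and local errors are
\[
\bar\eps=\sup_{0<u<\beta}\eps(u),\qquad
\eps_\loc=\sup_{0<u<\min(\bar\eps,\beta)}\eps(u),
\]
with $\sup\emptyset=0$. Thus the global error only sets the width of the window over
which the local error is measured.

\begin{theorem}[Debiased method]\label{thm:dr}
Assume~\eqref{eq:shift} and $v\le w_{\max}$. Then
\[
\PP(S_{n+1}\le\hat q)\ge g(\beta)-g'(\beta)
\bigg\{\eps_\loc+\sqrt{\frac{2\pi w_{\max}^2}{n}+\frac{\pi}{2n'}}\bigg\}.
\]
If $g(1)\ge1-\alpha$, then $g(\beta)\ge1-\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:dr}.

\begin{remark}\label{rem:compare}
In Theorem~3 of \citet{ai2024}, the term in braces is
\[
2\sup_{t\in\mathcal T}e(t)+\sqrt{16w_{\max}^2/n+2/n'}.
\]
The printed left endpoint of the window $\mathcal T$ is an error level rather than a
quantile. This appears to be a misprint, and the statement is false if read
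literally. Their proof uses $\mathcal T=[\kappa q^*(\bar\Delta),q^*(0)]$, where
$\kappa\in(0,1)$ and $\bar\Delta\ge\min\{\beta,\sup_{0\le t\le q^*(0)}e(t)\}$. This
choice presumes nonnegative scores. It also requires care at zero, for which it is
enough that $F(0)=0$ or that $\hat m(\cdot\,;t)=0$ for $t<0$. In either case
$\eps_\loc\le\sup_{\mathcal T}e$, so Theorem~\ref{thm:dr} implies their bound.
Appendix~\ref{app:compare} checks this implication and shows that neither
correction can simply be omitted.
\end{remark}

\section{Discussion}
The WRCP guarantee comes from two facts: the weighted quantile is a symmetric
function of the sample, and $f$ is convex. The shape of $g$ matters only when we want
a bound that is linear in an estimation error, as in Theorems~\ref{thm:est}
and~\ref{thm:dr}. Steps~2 and~3 of the main proof make no reference to how the
prediction set was built. They therefore show that any procedure with coverage
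$\beta$ under $Q_X\times P_{Y\given X}$ has coverage $1-\alpha$ under $Q$.

\appendix
\section{Auxiliary lemmas}
Neither lemma is used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If $U$ takes values in an interval of length $c$, then
$\EE\exp\{\lambda(U-\EE U)\}\le\exp(\lambda^2c^2/8)$ for all $\lambda\in\RR$.
\end{lemma}

The next lemma is essentially contained in \citet[Lemma~A.1]{cauchois2023}. We
include a proof.

\begin{lemma}\label{lem:g}
The function $g$ is convex and non-decreasing. Moreover:
\begin{enumerate}
\item[(a)] if $b\in(0,1]$, $\eta\ge0$, and $p\in[0,1]$ satisfies $p\ge b-\eta$, then
$g(p)\ge g(b)-g'(b)\eta$;
\item[(b)] if $g(1)\ge1-\alpha$, then $g(\beta)\ge1-\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The perspective $(b,z)\mapsto bf(z/b)$ of a convex function is jointly convex. Hence
$\{h\le\rho\}$ is a convex set, and its lower boundary $g$ is a convex function. It is
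non-decreasing because $g\ge0=g(0)$. Part (a) follows from monotonicity if $p\ge b$,
and from the left tangent at $b$ if $p<b$. Part (b) is immediate if $\beta=1$.
Otherwise $\beta\in(0,1)$, so the convex function $g$ is continuous at $\beta$, and
$g>1-\alpha$ on $(\beta,1]$.
\end{proof}

\section{Technical proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $N=n+1$, $W_i=w(X_i)$ and $L=\ell(Z_N)$. Let $\EE_0$ denote expectation when all
$N$ points are i.i.d.\ from $P$, and define two probability measures by
\[
\mu(\phi)=\EE_0[W_N\,\phi],\qquad \nu(\phi)=\mu(L\,\phi).
\]
Then $\nu$ is the actual law of the data, and~\eqref{eq:shift} says that
$\mu(f(L))\le\rho$.

\paragraph{Step 1: symmetry.}
Let
\[
q=\inf\Big\{t\in\RR:\sum_{i=1}^N W_i\ind\{S_i\le t\}\ge\beta\sum_{i=1}^N W_i\Big\},
\qquad A=\{S_N\le q\}.
\]
Deleting the $N$th term on the left can only raise the infimum, and it turns $q$ into
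$\hat t(X_N)$. So $A$ implies coverage, and it suffices to bound $\nu(A)$. The
inequality that defines $q$ holds at $t=q$, and $q$ is a symmetric function of the
$N$ points. Therefore
\begin{equation}\label{eq:sym}
p:=\mu(A)=\frac1N\,\EE_0\sum_{i=1}^N W_i\ind\{S_i\le q\}
\ge\frac\beta N\,\EE_0\sum_{i=1}^N W_i=\beta .
\end{equation}
If $p=1$, then $\nu(A)=1$ because $\nu\ll\mu$, and we are done. So assume $p<1$.

\paragraph{Step 2: Jensen's inequality.}
Let $\phi$ take values in $[0,1]$, with $b=\mu(\phi)\in(0,1)$ and $z=\nu(\phi)$. Under
the probability measures $\phi\,d\mu/b$ and $(1-\phi)\,d\mu/(1-b)$, the variable $L$
has means $z/b$ and $(1-z)/(1-b)$. Jensen's inequality gives
\[
h(b,z)\le\mu\big(\phi f(L)\big)+\mu\big((1-\phi)f(L)\big)\le\rho .
\]
By the definition of $g$, it follows that
\begin{equation}\label{eq:jensen}
\nu(\phi)\ge g\big(\mu(\phi)\big).
\end{equation}

\paragraph{Step 3: two choices of $\phi$.}
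For $\phi=(\beta/p)\ind_A$ we have $\mu(\phi)=\beta$, so
\[
\nu(A)\ge\nu(\phi)\ge g(\beta).
\]
For $\phi=\ind_A+\delta\ind_{A^c}$ with $0<\delta<1$ we have
$\mu(\phi)\in(\beta,1)$. Since $\beta=\sup\{b:g(b)\le1-\alpha\}$,
\[
\nu(A)+\delta\ge\nu(\phi)\ge g\big(\mu(\phi)\big)>1-\alpha .
\]
Letting $\delta\downarrow0$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
For any event $A$ we have $\nu(A)\ge g(\mu(A))$. This is~\eqref{eq:jensen} if
$0<\mu(A)<1$, and otherwise it holds because $\nu(A)=\mu(A)$. By
Lemma~\ref{lem:g}(a), for $b\in(0,1]$ and $\eta\ge0$,
\begin{equation}\label{eq:transfer}
\mu(A)\ge b-\eta\quad\Longrightarrow\quad\nu(A)\ge g(b)-g'(b)\eta .
\end{equation}
The computation~\eqref{eq:sym} used only that the weight is nonnegative with mean
one. Applied to $v$ and $\hat\beta$, it gives an event $A$ that implies coverage and
satisfies $\EE_0[v(X_N)\ind_A]\ge\hat\beta$. Since $v$ and $w$ both have mean one,
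\[
\mu(A)\ge\hat\beta-\EE_P(v-w)_+=\hat\beta-\tfrac12\EE_P|v-w|,
\]
and~\eqref{eq:transfer} gives the bound. If $\hat\rho\ge\rho$, then
$g\ge g_{\hat\rho}$ by definition. The last claim then follows from
Lemma~\ref{lem:g}(b) applied to $g_{\hat\rho}$.\qed

\subsection{Proof of Theorem~\ref{thm:dr}}\label{app:dr}
Put $\sigma^2=w_{\max}^2/n+1/(4n')$.

\paragraph{Step 1: a fixed threshold.}
Fix $t\in\RR$, and let
\[
M=\frac1{n'}\sum_{j=1}^{n'}\hat m(X_j';t),\qquad
T=\frac1n\sum_{i=1}^n v(X_i)\big(\ind\{S_i\le t\}-\hat m(X_i;t)+M-\beta\big).
\]
Then $\hat q<t$ implies $T\ge0$. Indeed, either all the weights vanish and $T=0$, or
$T$ is a positive multiple of $\hat p(t)-\beta\ge0$. Write $m$ and $\hat m$ for
$m(X;t)$ and $\hat m(X;t)$. Since $\EE_Pv=1$,
\[
\EE[T\given M]=\EE_P[v(m-\hat m)]+M-\beta .
\]
Since $\EE M=\EE_P[w\hat m]$ and $F(t)=\EE_P[wm]$, the Cauchy--Schwarz inequality
gives
\[
\EE T=F(t)-\beta+\EE_P[(v-w)(m-\hat m)]\le F(t)-\beta+e(t).
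\]
Given $M$, the $n$ summands of $T$ are independent. Because $|M-\beta|\le1$, they lie
in the interval $w_{\max}\cdot[M-\beta-1,\,M-\beta+1]$, of length $2w_{\max}$. Also,
$\EE[T\given M]-\EE T=M-\EE M$, and $M$ is an average of $n'$ independent variables
in $[0,1]$. Applying Lemma~\ref{lem:hoeffding} first given $M$ and then to the terms
of $M$, we obtain $\EE\exp\{\lambda(T-\EE T)\}\le\exp(\lambda^2\sigma^2/2)$. The
Chernoff bound now gives
\[
\PP(\hat q<t)\le\exp\Big\{-\frac{(\beta-F(t)-e(t))_+^2}{2\sigma^2}\Big\}.
\]

\paragraph{Step 2: integrating the tail.}
Let $0<u<\beta$. For $t<q^*(u)$ we have $\beta-F(t)>u$. Let $t\uparrow q^*(u)$ along
a sequence on which $e(t)\to\eps(u)$. This gives
\[
\PP\big(\beta-F(\hat q)>u\big)=\PP\big(\hat q<q^*(u)\big)
\le\exp\Big\{-\frac{(u-\eps(u))_+^2}{2\sigma^2}\Big\}.
\]
Integrate over $u\in(0,\beta)$, using $\eps(u)\le\eps_\loc$ for $u<\bar\eps$ and
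$\eps(u)\le\bar\eps$ otherwise:
\[
\beta-\EE F(\hat q)
\le\int_0^\infty\exp\Big\{-\frac{(u-\eps_\loc)_+^2}{2\sigma^2}\Big\}du
+\int_0^\infty\exp\Big\{-\frac{u^2}{2\sigma^2}\Big\}du
=\eps_\loc+\sqrt{2\pi}\,\sigma .
\]
Enlarge $\mu$ and $\nu$ by the independent sample $X_1',\dots,X_{n'}'$, which does not
affect~\eqref{eq:transfer}. Under $\mu$, the test score has distribution function $F$
and is independent of $\hat q$, so $\mu(S_{n+1}\le\hat q)=\EE F(\hat q)$. The theorem
follows from~\eqref{eq:transfer} and Lemma~\ref{lem:g}(b).\qed

\subsection{Details for Remark~\ref{rem:compare}}\label{app:compare}
\paragraph{The implication.}
Suppose that the scores are nonnegative, and that $F(0)=0$ or $\hat m(\cdot\,;t)=0$
for $t<0$. Let $0<u<\beta$. If $q^*(u)=0$, then $F(0)>0$, so $e(t)=0$ for $t<0$ and
$\eps(u)=0$. If $q^*(u)>0$, then $\eps(u)\le\sup_{0\le t\le q^*(0)}e(t)$. Hence
$\min(\bar\eps,\beta)\le\bar\Delta$.

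Now let $u<\min(\bar\eps,\beta)$. Either $\eps(u)=0$, or $q^*(u)>0$ and
$\kappa q^*(\bar\Delta)<q^*(u)\le q^*(0)$. In both cases
$\eps(u)\le\sup_{\mathcal T}e$. It remains to note that $2\pi<16$ and $\pi/2<2$.

\paragraph{The corrections.}
Take $f(t)=|t-1|/2$ and $0<\rho<\alpha$, so that $g(b)=(b-\rho)_+$,
$g(\beta)=1-\alpha$ and $g'(\beta)=1$. Let $P_X$ be uniform on $\{0,1\}$, let
$Q_X=\delta_1$ and $Q_{Y\given X}=P_{Y\given X}$, and let the score be a constant
$c\ge0$. Choose
\[
v(x)=2\cdot\ind\{x=0\},\qquad \hat m(0;t)=\ind\{t\ge c\},\qquad
\hat m(1;t)=\ind\{t\ge c-1\}.
\]
Then $q^*(0)=c$, and $e=\sqrt2$ on $[c-1,c)$ while $e=0$ elsewhere. Unless every
calibration weight vanishes, $\hat p(t)=\ind\{t\ge c-1\}$ and $\hat q=c-1$. The
coverage is therefore at most $2^{-n}$.

The window printed in Theorem~3 of \citet{ai2024} is
\[
\Big[\sup_{0\le t\le q^*(0)}e(t)+r,\ q^*(0)\Big],\qquad
r=\sqrt{9w_{\max}^2/n+1/n'}.
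\]
For $c=\sqrt2+r$ this window is $\{c\}$, where $e$ vanishes. The printed bound would
then give coverage at least $1-\alpha-o(1)$ as $n,n'\to\infty$, a contradiction. For
$c=0$ and any $\bar\Delta<\beta$, the window $[\kappa q^*(\bar\Delta),q^*(0)]$ is
$\{0\}$, and the same contradiction arises. So a condition at zero is needed as well.
Theorem~\ref{thm:dr} covers both cases, because $\eps(u)$ records the error just
below the quantile.

\end{document}
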